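# Dynamic reordering for selective assembly: polylogarithmic guarantees for linear feedback

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how a selective assembly system should reorder, match and scrap parts when leftovers remain in stock. The model has Poisson deliveries, adjustable suppliers, one assembly stage, and an arbitrary list of fitting combinations of at most $I$ parts. Suppose that every class is supplied at no less than a fixed fraction of its peak rate. We show that one matrix inequality then decides which mean stocks are compatible with given long-run order, assembly and scrap rates. It does so class by class, up to a logarithmic factor in each direction and an allowance of $\sqrt I$ parts. Consequently, a convex program yields a damped linear feedback policy whose cost overage above the deterministic envelope is at most $O(L^2)$ times the optimal overage, plus the cost of holding $O(L^2+L\sqrt I)$ parts per class. Here $L$ is logarithmic in the size of the system and in the spreads of holding costs and arrival rates. No nondegeneracy condition is needed. For the matrix test, one logarithm is necessary, and the other is necessary up to a factor $\ln L$. An application to a cyclic two-type model quantifies the value of steering the process mean.

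**KEYWORDS** Dynamic matching; inventory control; linear decision rules; selective assembly

## 1. Introduction

Selective assembly turns imprecise parts into precise products by measuring each part and joining only those that fit. Its price is a residue of parts without partners. Weber (2025) determines cost-minimizing order quantities for a single batch of two part types, and approximates them through a deterministic "envelope" problem. He leaves two matters for further research: more than two part types, and a reordering policy that makes use of the residue. This article treats the second question for any number of part types and any fit relation.

Consider a watchmaker whose stock of hairsprings has drifted away from its stock of balance wheels. The firm may order more of one type, scrap some parts, pair neighboring grades where tolerances permit, ask a supplier to shift its process mean, or wait. Each remedy affects several grades at once. With hundreds of grades, the dynamic program has hundreds of dimensions. The envelope problem gives no guidance, because it ignores the fluctuations that create the residue.

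Our main result (Theorem 1) reduces this control problem to a matrix inequality. Whatever long-run rates and mean stocks a policy attains, the inequality holds once the stocks are multiplied by a logarithm. Conversely, a solution of the inequality yields a linear feedback rule, damped by one scalar, which attains exactly those rates at the price of another logarithm. Hence every policy can be imitated by a linear one with polylogarithmically more stock in each class (Corollary 1), and a convex program selects a good one (Theorem 2).

These results assume Poisson deliveries and a single assembly stage. They do not resolve stocks below about $\sqrt I$ parts per class, and the factors deteriorate when suppliers run far below their peak rates. Apart from that, they hold for every instance, with absolute constants.

### 1.1. Literature

Work on selective assembly has concentrated on the design of classes (Mease *et al.*, 2004; Weber, 2021), on matching a given batch (Tan and Wu, 2012), and on batch sizes (Weber, 2025). Duenyas *et al.* (1997) formulate dynamic mating as a Markov decision process, characterize special cases, and give a heuristic for others. Matsuura and Shinozaki (2011) and Colledani *et al.* (2014) study shifts of the process mean.

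With uncontrolled supply, our model is a multiway matching network. Gurvich and Ward (2014) obtain asymptotically optimal controls for a fixed network. Kerimov *et al.* (2024), Gupta (2024) and Wei *et al.* (2023) bound regret by the reciprocal of a "general-position gap" of the envelope problem, times a factor that depends on the network. Such bounds identify the worst-case dependence on the gap. They do not locate the optimum of a given large network.

Guarantees relative to the optimum are known for certain graph models. Bansal and Feldheim (2022) balance loads on regular graphs to within polylogarithmic factors, and Okechukwu (2026) sharpens their bounds. Kanoria (2021, 2026) finds the optimal order of the matching distance in cubes and on the line. These results exploit flows or spatial hierarchies, and in their own settings they can be sharper than ours. We know of no earlier polylogarithmic guarantee for arbitrary multiway fit relations and class-specific holding costs.

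Several of our tools are borrowed. Linear rules for quadratic costs go back to Holt *et al.* (1955), and inequality (2) below is standard in linear control (Boyd *et al.*, 1994). Bertsimas *et al.* (1994) bound the performance of queueing networks through moment relations. Our lower bound uses a dual linear decision rule, in the sense of Kuhn *et al.* (2011). Negative book stocks are taken from Nazari and Stolyar (2019), and our treatment of rounding noise resembles the walk of Alweiss *et al.* (2021). The form of the conclusion parallels the factorization bounds for discrepancy of Matoušek *et al.* (2020). What is new is that a second-moment test governs, in both directions, a problem with linear costs, integer parts and nonnegative stocks.

## 2. Model

### 2.1. Classes, suppliers and recipes

Parts are sorted into classes $m\in\{1,\dots,n\}$, where a class records both type and grade. The firm has a finite set $\mathcal A$ of activities of two kinds.

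* Each supplier has a menu of *options*, such as "off," "on," or a process setting. Option $a$ delivers class-$m$ parts at the Poisson rate $R_{ma}\ge0$, independently across classes. At any time the firm chooses a probability mixture over each menu.
* A *recipe* $a$ is a nonempty set of at most $I$ classes. Executing it instantly removes one part from each of them, so $R_{ma}=-1$ for $m\in a$ and $R_{ma}=0$ otherwise. Recipes represent fitting combinations and, as singletons, scrapping.

Let $R=(R_{ma})$ have columns $R_a$, and put $N=n+|\mathcal A|$. Let $\bar p_m>0$ be the largest total arrival rate of class $m$ that the menus allow.

For a positive vector $v$, write $\operatorname{spr}(v)=v_{\max}/v_{\min}$. Vector inequalities are componentwise, $|\cdot|$ is the Euclidean norm, and $\preceq$ is the semidefinite order. The letter $C$ denotes positive absolute constants, which may change from line to line.

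**Example 1.** In the setting of Weber (2025), supplier $i$ is either off or delivers grade $m$ at rate $\mu_ip_{i,m}$, where $\mu_i$ is its capacity. There is one assembly recipe for each grade and one scrap recipe for each class. Overlapping tolerances, tolerance stacks and multiple characteristics change only the lists of classes and recipes.

### 2.2. Policies and attainable stocks

A policy chooses options and executes recipes on the basis of the past, possibly at random. The stock $Q(t)$ starts at zero and must remain nonnegative. Let $U_a(t)$ be the cumulative weight given to option $a$, or the number of executions of recipe $a$. Then

$$Q(t)=RU(t)+\xi(t),\tag{1}$$

where $\xi_m$ is the compensated arrival process of class $m$. It is a martingale with unit jumps, which occur at rate at most $\bar p_m$.

A pair $(y,s)$ of finite vectors is *attainable* if, for some policy and some horizons $t_j\to\infty$,

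$$\frac{\mathbb EU(t_j)}{t_j}\to y\qquad\text{and}\qquad\limsup_j\frac1{t_j}\int_0^{t_j}\mathbb EQ(t)\,dt\le s .$$

A *plan* is a vector $y\ge0$ that sums to one on every menu and satisfies $Ry=0$. Its arrival rates are $\lambda_m(y)=\sum_{a\text{ option}}R_{ma}y_a$.

**Lemma 1 (Balance).** *If $(y,s)$ is attainable, then $y$ is a plan.*

### 2.3. Absorbing supply noise

Deviations from a plan lie in the space $\mathcal U\subset\mathbb R^{\mathcal A}$ of vectors that sum to zero on every menu. We say that a pair $(y,s)\ge0$ *absorbs* a matrix $\Gamma\succeq0$ if there are matrices $\Sigma,Z,W$, with the columns of $Z$ in $\mathcal U$, such that

$$\begin{pmatrix}\Sigma&Z^\top\\ Z&W\end{pmatrix}\succeq0,\qquad RZ+Z^\top R^\top+\Gamma\preceq0,\qquad \Sigma_{mm}\le s_m^2,\qquad W_{aa}\le y_a^2\tag{2}$$

for all $m$ and $a$. We call $(\Sigma,Z,W)$ a *certificate*.

The block matrix may be read as a joint covariance of stocks and activity levels. The second condition says that corrective action offsets noise of covariance $\Gamma$. The last two say that no standard deviation exceeds the corresponding mean. With one class and one adjustable recipe, (2) reduces to $2ys\ge\Gamma$.

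**Lemma 2 (Scaling and convexity).** *Let $(y,s)$ absorb $\Gamma$.*

*(a) For $\alpha,\beta>0$, the pair $(\alpha y,\beta s)$ absorbs $\alpha\beta\Gamma$.*

*(b) If $(y',s')$ absorbs $\Gamma'$, then $(y+y',s+s')$ absorbs $\Gamma+\Gamma'$.*

*(c) If $\Gamma\succ0$, then every certificate has $\Sigma\succ0$, and the pairs that absorb $\Gamma$ form a closed convex set.*

## 3. Minimum-cost reordering

### 3.1. Problem statement

Activity $a$ has unit cost $c_a\in\mathbb R$ and contributes $\eta_a\ge0$ to the output. A class-$m$ part costs $h_m>0$ per unit of time in stock. Given an output target $q\ge0$, the firm's *reordering problem* is

$$J^*=\inf\ \limsup_{t\to\infty}\frac1t\,\mathbb E\Big[c\cdot U(t)+\int_0^th\cdot Q(r)\,dr\Big]\quad\text{subject to}\quad\liminf_{t\to\infty}\frac{\mathbb E[\eta\cdot U(t)]}t\ge q.\tag{$*$}$$

We assume that $J^*<\infty$. The envelope cost $\bar J$ is the minimum of $c\cdot y$ over plans with $\eta\cdot y\ge q$. Every policy pays at least $\bar J$, so we judge policies by their *overage* above $\bar J$. This is more demanding than a comparison of total costs when $\bar J\ge 0$. The optimal overage is $\Delta^*=J^*-\bar J$.

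### 3.2. Linear feedback

A *linear policy* is specified by a plan $y$, positive integer base stocks $b_m$, and a gain matrix $K$. The columns of $K$ lie in $\mathcal U$, and row $a$ vanishes if $y_a=0$.

The policy *releases* recipes at random times. A released recipe is executed as soon as all its parts are in stock. The *book stock* consists of all deliveries minus the parts required by all released recipes, and it may be negative. With $X$ denoting the book stock minus $b$, activity $a$ runs at the level

$$y_a+\frac{(KX)_a}{r(X)},\qquad r(X)=\max\Big\{1,\ \max_{a:\,y_a>0}\frac{|(KX)_a|}{y_a},\ \max_m\frac{|X_m|}{b_m}\Big\}.\tag{3}$$

For an option, the level is its mixing weight. For a recipe, it is the intensity of releases. The damping factor $r$ keeps each level in $[0,2y_a]$.

### 3.3. Attainable stocks

**Theorem 1.** *Let $y$ be a plan with $\lambda=\lambda(y)>0$, and let $\sigma\in[1,\infty)^n$. Put*

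$$\gamma_m=\frac{\lambda_m^2}{\bar p_m},\qquad L_1=\ln\Big(eN\operatorname{spr}(\sigma)\frac{\bar p_{\max}}{\gamma_{\min}}\Big),\qquad L_2=\ln\big(eN\operatorname{spr}(\sigma)\big)\le L_1 .$$

*(i) If $(y,\sigma)$ is attainable, then $(y,CL_1\sigma)$ absorbs $\operatorname{diag}(\gamma)$.*

*(ii) If $(y,\sigma)$ absorbs $\operatorname{diag}(\lambda)$, then some linear policy satisfies $\mathbb EU(t)/t\to y$ and*

$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb EQ_m(r)\,dr\le CL_2\big(\sigma_m+\sqrt I\big)\qquad\text{for every }m.$$

The policy in (ii) is given explicitly by (9) in the Appendix. The logarithms depend neither on the overall level of the stocks nor on how small the recipe rates are.

Part (i) does not follow from the usual second-moment identity. A policy with small mean stocks may have infinite variances, and it may execute recipes in rare, large bursts. The proof instead values the stock at random prices that depend linearly on the deliveries. These prices are concentrated however the policy behaves.

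**Corollary 1 (Imitation).** *Let $(y,\sigma)$ be attainable, with $\sigma\ge1$ and $\lambda(y)\ge\theta\bar p$ for some $\theta>0$. Then a linear policy has exactly the rates $y$ and holds, in every class $m$, a mean stock of at most*

$$C\big(\theta^{-1}L_1^2\,\sigma_m+L_1\sqrt I\big).$$

Thus the two policies have the same purchases, output and scrap in the long run.

**Remark 1 (Utilization).** With uncontrolled supply, $\theta=1$. In general, $\theta$ enters because a firm with much idle capacity can produce in campaigns and hold nothing between them, whereas a linear policy keeps its base stock permanently.

**Remark 2 (Foresight).** The proof of (i) requires only that the suppliers be steered without knowledge of the future. Corollary 1 therefore also applies to policies that assemble and scrap with perfect foresight.

### 3.4. Approximate solution

Adding the matrix test to the envelope problem gives

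$$J^\circ=\min\big\{c\cdot y+h\cdot s:\ y\text{ is a plan},\ \eta\cdot y\ge q,\ (y,s)\text{ absorbs }\operatorname{diag}(\bar p)\big\}.\tag{$**$}$$

By Lemma 2, this is a convex program in $N$ variables. Testing its last constraint is a semidefinite feasibility problem with matrices of order at most $N$. Let $\Delta^\circ=J^\circ-\bar J$ and $\bar h=\sum_mh_m$.

**Theorem 2.** *Suppose that $\lambda(y)\ge\theta\bar p$, with $\theta>0$, for every plan with $\eta\cdot y\ge q$. Let*

$$L=\ln\big(eN\operatorname{spr}(h)\operatorname{spr}(\bar p)/\theta\big).$$

*Then $(**)$ has a solution, and any solution yields a linear policy that is feasible in $(*)$. Its overage $\Delta^{\rm lin}$ satisfies*

$$\Delta^*\le\Delta^{\rm lin}\le CL\big(\Delta^\circ+\sqrt I\,\bar h\big),\qquad\text{while}\qquad\Delta^\circ\le C\theta^{-2}L\,(\Delta^*+\bar h).$$

*In particular, $\Delta^{\rm lin}\le C\theta^{-2}L^2(\Delta^*+\bar h)+CL\sqrt I\,\bar h$.*

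In Example 1 with $q>0$, one may take $\theta=q/(\eta_{\max}\mu_{\max})$, since each assembly uses a part from every supplier. The factor $L$ does not depend on $c$ or on the scale of $h$. The guarantee therefore persists as holding costs vanish and as the envelope problem becomes degenerate, which is when stocks grow large.

### 3.5. Necessity of the logarithms

**Proposition 1.** *There are systems with uncontrolled supply, and constant vectors $\sigma$, with the following properties.*

*(a) For each $I\ge4$: $L_2\le C\ln I$, $\sigma\ge\sqrt I$, and $(y,\sigma)$ absorbs $\operatorname{diag}(\lambda)$, yet every attainable $(y,s)$ has $\sum_ms_m\ge C^{-1}\ln I\sum_m\sigma_m$.*

*(b) For each $k\ge2$: $L_1\le Ck$, $\sigma\ge1$, and $(y,\sigma)$ is attainable, yet $(y,\Lambda\sigma)$ absorbs $\operatorname{diag}(\lambda)$ only if $\Lambda\ge k/(C\ln k)$.*

Hence the logarithm in Theorem 1(ii) is best possible, and the one in Theorem 1(i) can be lowered by at most a factor of order $\ln L_1$.

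## 4. Application

Return to hairsprings (type 1) and balance wheels (type 2), and suppose that the mean of the balance-wheel process can be shifted. Rotating through a suitable set of means can equalize the two grade distributions. We ask how much more is gained by choosing the mean in response to the current stock.

### 4.1. Model identification

To suppress end effects, we index the $M\ge2$ grades cyclically. Supplier 1 is either off or delivers every grade at rate 2. Supplier 2 has settings $a\in\mathbb Z_M$, and under setting $a$ it delivers grade $m$ at rate $Mf(m-a)$, where $f$ is a probability distribution on $\mathbb Z_M$.

A *regular* assembly joins equal grades. A *concession* joins a hairspring of grade $m$ to a balance wheel of grade $m+1$. Any part may be scrapped. For $w,\nu\in[0,1/4]$, let $S$ be the infimum of the total mean stock when the scrap rate of each type is at most $wM$ and the concession rate is at most $\nu M$.

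### 4.2. Performance analysis

With $\hat f(k)=\sum_mf(m)e^{2\pi\mathrm ikm/M}$, define

$$d_k=|\hat f(k)|+w+\nu\sin\frac{\pi k}M,\qquad\Psi=\sum_{k=1}^{M-1}\frac1{d_k}\in(0,\infty].$$

**Theorem 3.** *In the cyclic model, for all $f$, $w$ and $\nu$,*

$$\frac{\Psi}{C\ln M}-M\ \le\ S\ \le\ C\,\Psi\ln M .$$

Each frequency of the imbalance between the two stocks is thus handled by the strongest of three remedies, and it contributes the reciprocal of that strength.

**Example 2 (Fixed classes).** Let $f$ be uniform, so that steering has no effect. Without concessions, $\Psi=(M-1)/w$. With concessions, $\Psi\le C\nu^{-1}M\ln M$ even if nothing is scrapped.

**Example 3 (Normal process).** Let $\nu=0<w$, and let $f$ be a normal distribution with a standard deviation of $\ell$ grades, rounded and reduced modulo $M$. Suppose that $\ell^2\ge\ln(1/w)$. For $1/4\le k/M\le3/4$, Poisson summation gives

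$$|\hat f(k)|\le\sum_{j\in\mathbb Z}e^{-2\pi^2\ell^2(j+k/M)^2}\le3e^{-\ell^2}\le3w .$$

Hence $\Psi\ge M/(12w)$. Once a normal process spans a few grades, no feedback on its mean reduces $S+M$ below the order $M/w$ by more than a logarithmic factor.

**Example 4 (Process with a sharp edge).** Let $f$ be a geometric distribution with ratio $1-1/\ell$, reduced modulo $M$. Then $|\hat f(k)|\ge1/(2\ell)$, so $S\le C\ell M\ln M$ without any scrap or concessions. Two processes of similar width can therefore differ greatly in the value of steering them.

## 5. Conclusion

When suppliers work at a fixed fraction of capacity, the stock that a single-stage selective assembly system needs is determined by a matrix inequality, up to logarithms and a small allowance per class. A damped linear rule attains it with the same qualifications, for any number of part types and any fit relation.

We have not optimized the constants, and those in the proofs are too large to serve as design values. Proposition 1 limits the accuracy of the matrix test, but it leaves open whether another tractable method achieves a constant factor. Multi-stage systems, in which subassemblies are measured and sorted again, also remain to be treated.

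## Appendix: Proofs

We use a standard exponential inequality (cf. Freedman, 1975). Let $Y$ be the terminal value of a compensated jump martingale that starts at zero, has jumps of size at most $1/\alpha$, and has predictable quadratic variation $\langle Y\rangle$. Since $e^z-1-z\le z^2$ for $|z|\le1$, we have, for all integers $p\ge1$,

$$\mathbb Ee^{\pm\alpha Y-\alpha^2\langle Y\rangle}\le1\qquad\text{and}\qquad\|Y\|_p\le\alpha\|\langle Y\rangle\|_p+2p/\alpha.\tag{4}$$

The second bound follows from the first, because $\alpha|Y|-\alpha^2\langle Y\rangle$ exceeds $x$ with probability at most $2e^{-x}$.

**Proof of Lemma 1.** Stocks increase only through deliveries, so $\mathbb EQ_m(t)\ge\mathbb EQ_m(t_j)-\bar p_m(t_j-t)$ for $t\le t_j$. Hence $\int_0^{t_j}\mathbb EQ_m\,dt\ge(\mathbb EQ_m(t_j))^2/(2\bar p_m)$, which gives $\mathbb EQ(t_j)=O(\sqrt{t_j})$. Taking expectations in (1) and dividing by $t_j$ yields $Ry=0$. The other requirements hold at every horizon. □

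**Proof of Lemma 2.** For (a), use the certificate $(\beta^2\Sigma,\alpha\beta Z,\alpha^2W)$. For (b), add the certificates.

For (c), suppose that $\Sigma v=0$. Semidefiniteness gives $Zv=0$, so $v^\top\Gamma v\le0$ and $v=0$. Closedness holds because semidefinite matrices with bounded diagonals form a compact set.

To prove convexity, we show that $(y,s)$ absorbs $\Gamma$ if and only if there are matrix functions $x,u$ on $[0,\infty)$ such that:

* $x(0)=\Gamma^{1/2}$, $x'=Ru$, and the columns of $u$ lie in $\mathcal U$;
* row $m$ of $x$ has $L^2$-norm at most $s_m$, and row $a$ of $u$ has $L^2$-norm at most $y_a$.

These conditions are jointly convex in $(x,u,y,s)$. Given $x$ and $u$, we have $x(t)\to0$, and $\int xx^\top$, $\int ux^\top$, $\int uu^\top$ form a certificate. Given a certificate, put $K=Z\Sigma^{-1}$, $x=e^{tRK}\Gamma^{1/2}$ and $u=Kx$. The derivative of $e^{tRK}\Sigma e^{t(RK)^\top}$ is $\preceq-xx^\top$. Thus $\int xx^\top\preceq\Sigma$ and $\int uu^\top\preceq Z\Sigma^{-1}Z^\top\preceq W$. □

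**Proof of Theorem 1(i).** In this proof, let $L=\max\{L_1,L_0\}$, where the absolute constant $L_0$ is fixed in Step 4. No earlier constant depends on $L_0$. Put

$$\Gamma=\operatorname{diag}(\gamma),\qquad\tau_k=L\sigma_k^2/\bar p_k,\qquad T=L^2|\sigma|^2/\gamma_{\min}.$$

By the definition of $L_1$, we have $2N\le e^L$, $T/\tau_{\min}\le e^{3L}$ and $\bar p_kT\le e^{4L}\sigma_k^2$.

For each class $m$, add a fictitious activity $m'$ with column $e_m$ and with $y_{m'}=\sigma_m/T$. It belongs to no menu, and the policy never uses it. Write $\tilde R$ and $\tilde{\mathcal U}$ for the enlarged matrix and space. Sums over $a$ include the fictitious activities unless stated otherwise.

*Step 1: A quadratic problem.* Fix positive diagonal matrices $H$ and $D$, indexed by classes and activities. Let the columns of $E$ form a basis of $\tilde{\mathcal U}$, and set

$$\Pi=E(E^\top DE)^{-1}E^\top,\qquad B=\tilde R\,\Pi\,\tilde R^\top .$$

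The fictitious columns make $B\succ0$. Hence $P=B^{-1/2}(B^{1/2}HB^{1/2})^{1/2}B^{-1/2}$ is positive definite and solves $PBP=H$. The matrix $F=BP$ has positive eigenvalues. Define

$$K=-\Pi\tilde R^\top P,\qquad\Sigma=\int_0^\infty e^{-tF}\Gamma e^{-tF^\top}dt,\qquad Z=K\Sigma,\qquad W=K\Sigma K^\top .$$

Then $\tilde RZ+Z^\top\tilde R^\top=-F\Sigma-\Sigma F^\top=-\Gamma$. Since $K^\top DK=PF=H$,

$$V:=\operatorname{tr}(P\Gamma)=2\operatorname{tr}(H\Sigma)=\operatorname{tr}(H\Sigma)+\operatorname{tr}(DW).\tag{5}$$

Moreover, $v^\top D\Pi=v^\top$ for $v\in\tilde{\mathcal U}$, so that

$$(Px)\cdot\tilde Rv=-\sum_aD_av_a(Kx)_a\qquad\text{for all }x\in\mathbb R^n,\ v\in\tilde{\mathcal U}.\tag{6}$$

We will show that, for an absolute constant $C_1$,

$$V\le C_1L\,\mathcal B,\qquad\text{where}\quad\mathcal B=\sum_mH_m\sigma_m^2+\sum_aD_ay_a^2.\tag{7}$$

*Step 2: Smoothed deliveries.* Fix a window $\mathcal W=[t_0,t_0+T]$. Consider bounded functions $g_k\in L^2(\mathbb R)$ with $v^2=\sum_k\gamma_k\|g_k\|_2^2>0$, and set

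$$\bar g_k(t)=\frac1{\tau_k}\int_0^{\tau_k}g_k(t+\rho)\,d\rho,\qquad\Phi(t)=\sum_k\frac{\lambda_k}{\bar p_k}\int_{\mathcal W}\bar g_k(t-r)\,d\xi_k(r).$$

For fixed $t$, this is a martingale integral with predictable quadratic variation at most $v^2$. By Cauchy–Schwarz, a class-$k$ jump has size at most $\sqrt{\gamma_k}\,\|g_k\|_2/\sqrt{\bar p_k\tau_k}\le v/\sqrt L$. Applying (4) with $\alpha=\sqrt L/v$ gives

$$\mathbb E\cosh\big(\sqrt L\,\Phi(t)/v\big)\le e^L,\qquad\|\Phi(t)\|_4\le9\sqrt L\,v .$$

The paths of $\Phi$ are absolutely continuous. Since $\bar g_k'=(g_k(\cdot+\tau_k)-g_k)/\tau_k$, we have $\|\Phi'(t)\|_2\le2v/\tau_{\min}$.

Let $\varphi=\cosh(\sqrt L\,\Phi/(2v))$. Then $\mathbb E\varphi(t)^2\le e^L$ and $|\varphi'|\le\sqrt L\,|\Phi'|\varphi/(2v)$. Therefore

$$\mathbb E\sup_{\mathcal W}\varphi\le\mathbb E\int_{\mathcal W}\Big(\frac\varphi T+|\varphi'|\Big)dt\le e^{L/2}\Big(1+\frac{\sqrt L\,T}{\tau_{\min}}\Big)\le e^{5L}.$$

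Markov's inequality now gives

$$\mathbb P\Big(\sup_{\mathcal W}|\Phi|>30\sqrt L\,v\Big)\le2e^{-10L}.\tag{8}$$

If $v=0$, then $\Phi$ vanishes and (8) is trivial.

*Step 3: Valuing the stock.* Define the price process $G=P\hat G$, where

$$\hat G(t)=\sum_k\frac{\lambda_k}{\bar p_k}\int_{\mathcal W}\frac1{\tau_k}\int_0^{\tau_k}e^{-|t-r+\rho|F}e_k\,d\rho\,d\xi_k(r).$$

Each $(K\hat G)_a$ is a process of the kind in Step 2, with $v^2=2W_{aa}$. Because $\frac d{dt}Pe^{-|t|F}=-\operatorname{sign}(t)He^{-|t|F}$, so is each $G_m'$, with $v^2=2H_m^2\Sigma_{mm}$. Also, (6) gives $G_m=-D_{m'}(K\hat G)_{m'}$.

Let $\Omega$ be the event that all these processes, at most $2N$ in number, stay below their thresholds in (8). Then $\mathbb P(\Omega^c)\le e^{-8L}$.

Let $\chi$ be the tent function of height one on $\mathcal W$, and put

$$Y=\int\chi\,G\cdot d\xi,\qquad\mathcal R=\sum_mH_m\sigma_m\sqrt{\Sigma_{mm}}+\sum_aD_ay_a\sqrt{W_{aa}} .$$

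By (5) and Cauchy–Schwarz, $\mathcal R\le\sqrt{V\mathcal B}$. All integrals are pathwise Stieltjes integrals, so $G$ need not be adapted. Below, "on average" means that $t_0$ is averaged over $[0,t_j-T]$ and $j\to\infty$. We make three estimates.

First, $Y$ is a double integral of a bounded deterministic kernel against $d\xi(r)\,d\xi(t)$. The parts $r<t$ and $r>t$ are martingale integrals of predictable integrands, and have mean zero. On the diagonal, a class-$k$ delivery at time $t$ contributes

$$\chi(t)\,\frac{\lambda_k}{\bar p_k}\,\frac1{\tau_k}\int_0^{\tau_k}(Pe^{-\rho F})_{kk}\,d\rho .$$

Now $Pe^{-\rho F}=P^{1/2}\exp(-\rho P^{1/2}BP^{1/2})P^{1/2}\succeq P-\rho H$. Class $k$ arrives at the mean rate $\lambda_k$, and $\gamma_k\tau_k\le L\sigma_k^2$. Hence, on average,

$$\mathbb EY\ge\frac T2\sum_k\gamma_k(P_{kk}-\tau_kH_k)\ge\frac T2(V-L\mathcal B).$$

Second, (1) and $Ry=0$ give $d\xi=dQ-R(dU-y\,dt)$, where the increments $dU-y\,dt$ of the real activities lie in $\mathcal U$. Integration by parts and (6) yield

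$$Y=-\int(\chi G)'\cdot Q\,dt+\sum_{a\in\mathcal A}D_a\int\chi\,(K\hat G)_a\,(dU_a-y_a\,dt).$$

On $\Omega$, we have

$$|(\chi G_m)'|\le C\sqrt L\Big(H_m\sqrt{\Sigma_{mm}}+\frac{D_{m'}\sqrt{W_{m'm'}}}T\Big),\qquad|(K\hat G)_a|\le C\sqrt{LW_{aa}} .$$

These bounds are deterministic, and $Q$ and $dU$ are nonnegative. Thus only the means of $Q$ and $dU$ matter. Recalling that $\sigma_m/T=y_{m'}$, we obtain $\mathbb E[Y\mathbf 1_\Omega]\le C\sqrt L\,T\mathcal R$ on average.

Third, we also have $Y=-\int(\chi G)'\cdot(\xi(t)-\xi(t_0))\,dt$. Applying (4) with $\alpha=e^{-2L}/\sigma_m$ gives $\|\xi_m(t)-\xi_m(t_0)\|_4\le9e^{2L}\sigma_m$ on $\mathcal W$. With the fourth-moment bound of Step 2, this shows that $\|Y\|_2\le C\sqrt L\,e^{2L}T\mathcal R$. Hence $\mathbb E[|Y|\mathbf 1_{\Omega^c}]\le e^{-4L}\|Y\|_2\le C\sqrt L\,T\mathcal R$.

Together, the three estimates give $V-L\mathcal B\le C\sqrt{LV\mathcal B}$, which implies (7).

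*Step 4: Separation.* Consider all triples $(\Sigma,Z,W)$ for the enlarged system that satisfy the first two conditions of (2), with the columns of $Z$ in $\tilde{\mathcal U}$. Let $\mathcal K$ be the set of vectors that dominate $((\Sigma_{mm}),(W_{aa}))$ for some such triple. This set is closed, convex, upward closed and contained in the nonnegative orthant.

Suppose that $C_1L((\sigma_m^2),(y_a^2))\notin\mathcal K$. Then a linear functional with nonnegative coefficients is strictly smaller at this point than its infimum over $\mathcal K$. The inequality survives a small increase of all coefficients, so we may take them positive and call them $(H,D)$. This contradicts (5) and (7).

Hence there is a triple with $\Sigma_{mm}\le C_1L\sigma_m^2$ and $W_{aa}\le C_1Ly_a^2$. Its fictitious rows satisfy $|Z_{m'k}|\le C_1L\sigma_m\sigma_k/T$, so they form a matrix of norm at most $C_1L|\sigma|^2/T=C_1\gamma_{\min}/L$. With $L_0=4C_1$, this is at most $\gamma_{\min}/4$. Deleting the fictitious activities therefore shows that $\sqrt{C_1L}\,(y,\sigma)$ absorbs $\Gamma/2$. By Lemma 2(a), $(y,2C_1L\sigma)$ absorbs $\Gamma$. □

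**Proof of Theorem 1(ii).** Let $(\Sigma,Z,W)$ be a certificate. Put $p=\lceil\log_2(4N\operatorname{spr}(\sigma))\rceil$ and $\kappa=4096p$. Let $Z^0$ have the row $-y_aR_a^\top/2$ for each recipe $a$, and zero rows for the options. We use the policy (3) with

$$\hat\Sigma=\kappa(\Sigma+I\cdot\mathrm{Id}),\qquad K=(Z+Z^0)\hat\Sigma^{-1},\qquad b_m=\Big\lceil\kappa\sqrt{\sigma_m^2+I}\,\Big\rceil.\tag{9}$$

*Step 1: Linear estimates.* In this proof, let $F=RK$ and $\hat\Gamma=\operatorname{diag}(\lambda)+\sum_{a\text{ recipe}}y_aR_aR_a^\top$. Then

$$F\hat\Sigma+\hat\Sigma F^\top\preceq-\hat\Gamma\prec0,$$

so $F$ is invertible and $e^{tF}\to0$.

Let $\mathcal L$ consist of the vectors $e_m/b_m$ and the transposed rows $K_a^\top/y_a$ with $y_a>0$. We have $Z_a\Sigma^{-1}Z_a^\top\le y_a^2$ for every row of $Z$, and $|R_a|^2\le I$ for every recipe. Hence each $\ell\in\mathcal L$ satisfies $\ell^\top\hat\Sigma\ell\le4/\kappa$. Each possible jump $j$ of $X$ satisfies $j^\top\hat\Sigma^{-1}j\le1/\kappa$.

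Put $k_\ell(t)=\ell^\top e^{tF}\hat\Gamma e^{tF^\top}\ell$. The derivative of $\ell^\top e^{tF}\hat\Sigma e^{tF^\top}\ell$ is at most $-k_\ell(t)$. Consequently,

$$\int_0^\infty k_\ell(t)\,dt\le\frac4\kappa,\qquad|\ell^\top e^{tF}j|\le\frac2\kappa\quad(t\ge0).\tag{10}$$

*Step 2: Removing the damping.* Write $\mu(x)=\max_{\ell\in\mathcal L}|\ell\cdot x|$, so that $r=\max\{1,\mu\}$. Let $\tilde X$ be the Markov chain obtained from $X$ by multiplying all transition rates by $r$. Its activity levels are $ry+K\tilde X\le2ry$. They grow at most linearly, so $\tilde X$ does not explode and its moments are locally bounded.

Since $Ry=0$, the drift of $\tilde X$ is exactly $F\tilde X$. Its jumps have covariance rate $\preceq2r\hat\Gamma$. Variation of constants gives $\ell\cdot\tilde X(t)=-\ell^\top e^{tF}b+Y_\ell$. Here $Y_\ell$ is a martingale integral with jumps of size at most $2/\kappa$, and

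$$\langle Y_\ell\rangle\le2\int_0^tk_\ell(t-u)\,r(\tilde X(u))\,du .$$

Let $g(t)=\|\mu(\tilde X(t))\|_p$. Apply (4) with $\alpha=\kappa/128$, and use $|\mathcal L|^{1/p}\le2$ and $r\le1+\mu$. This gives

$$g(t)\le\varepsilon(t)+\frac18+\frac\kappa{32}\max_{\ell}\int_0^tk_\ell(t-u)\,(1+g(u))\,du,$$

where $\varepsilon$ is bounded and tends to zero. By (10), each kernel $\kappa k_\ell/32$ has mass at most $1/8$. Taking suprema over bounded intervals shows that $g$ is bounded. Taking upper limits then gives $\limsup g\le2/7<1/2$.

The process $X$ is $\tilde X$ run at speed $1/r\le1$. So, for every function $\psi\ge0$,

$$\mathbb E\int_0^t\psi(X(u))\,du\le\mathbb E\int_0^t(r\psi)(\tilde X(u))\,du .$$

We have $r(1+\mu)\le(1+\mu)^2$ and $r(\mu-1)_+\le\mu^p$. The long-run means of $1+\mu(X)$ and $(\mu(X)-1)_+$ are therefore at most $9/4$ and $2^{-p}$, respectively.

*Step 3: Physical stocks.* Call a recipe *pending* if it has been released but not executed. The stock $Q_m$ equals $b_m+X_m$ plus the number of pending recipes that contain $m$.

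Every pending recipe contains a class $k$ with $Q_k=0$. Such a class lies in exactly $-(b_k+X_k)\le b_k(\mu(X)-1)_+$ pending recipes. Therefore

$$Q_m\le b_m(1+\mu(X))+(\mu(X)-1)_+\sum_kb_k .$$

As $\operatorname{spr}(b)\le2\operatorname{spr}(\sigma)$, we have $2^{-p}\sum_kb_k\le b_m$. The mean stock is thus at most $4b_m\le CL_2(\sigma_m+\sqrt I)$.

*Step 4: Rates.* The function $\mathbb E|X(t)|$ is Lipschitz, because the jump rates of $X$ are bounded. By Step 2 its time averages are bounded, so it is $O(\sqrt t)$. From

$$\mathbb EX(t)+b=F\int_0^t\mathbb E\big[X/r(X)\big]\,du$$

and the invertibility of $F$, the integral is $O(\sqrt t)$. By (3), the expected cumulative option weights and releases are $ty+O(\sqrt t)$. The expected number of pending recipes is also $O(\sqrt t)$. Hence $\mathbb EU(t)/t\to y$. □

**Proof of Corollary 1.** We have $\gamma\ge\theta\lambda$. By Theorem 1(i) and Lemma 2(a), $(y,CL_1\sigma/\theta)$ absorbs $\operatorname{diag}(\lambda)$. Now apply Theorem 1(ii). □

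**Proof of Theorem 2.** For $s\ge0$, define $\sigma(s)_m=s_m+1+h_{\min}s_{\max}/\bar h$. Then

$$h\cdot\sigma(s)\le2h\cdot s+\bar h,\qquad\operatorname{spr}(\sigma(s))\le1+n\operatorname{spr}(h).$$

For plans that meet the target, $\gamma\ge\theta^2\bar p$. Hence $L_2\le L_1\le CL$ whenever $\sigma=\sigma(s)$.

Take a feasible policy with finite cost $J$. The vectors $\mathbb EU(t)/t$ are bounded, since every recipe consumes a part. Along a subsequence, the policy attains a pair $(y,s)$ with $\eta\cdot y\ge q$ and $c\cdot y+h\cdot s\le J$. By Lemma 1, Theorem 1(i) and Lemma 2(a), the pair $(y,CL\theta^{-2}\sigma(s))$ is feasible in $(**)$. Since $c\cdot y\ge\bar J$,

$$\Delta^\circ\le(c\cdot y-\bar J)+CL\theta^{-2}(2h\cdot s+\bar h)\le CL\theta^{-2}(J-\bar J+\bar h).$$

Letting $J\downarrow J^*$ gives the bound on $\Delta^\circ$.

The minimum in $(**)$ is attained, because the feasible set is closed, plans are bounded and $h>0$. Let $(y,s)$ be a minimizer. As $\lambda(y)\le\bar p$, the pair $(y,\sigma(s))$ absorbs $\operatorname{diag}(\lambda(y))$. Theorem 1(ii) gives a feasible linear policy with overage at most

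$$(c\cdot y-\bar J)+CL\big(2h\cdot s+\bar h+\sqrt I\,\bar h\big)\le CL\big(\Delta^\circ+\sqrt I\,\bar h\big).\qquad\square$$

**Proof of Proposition 1.** (a) Take $I$ classes, each arriving at rate one. Let $y$ assemble one part of every class at rate $1-\delta$, and scrap each class at rate $\delta$. Put $\sigma_m=1/(2\delta)$. A certificate is $\Sigma=\mathrm{Id}/(4\delta^2)$, with $Z=\mathrm{Id}/2$ and $W=\delta^2\,\mathrm{Id}$ on the scrap recipes and zeros elsewhere.

Let $(y,s)$ be attainable, and let $\bar s$ be the average of the $s_m$. At any time, at least half of the classes hold no more than twice the current average stock. Their deliveries over the next $T$ time units are independent Poisson variables. By the central limit theorem, the smallest has mean at most $T-c_0\sqrt{T\ln I}$ for large $T$, where $c_0>0$ is absolute.

The output in this period cannot exceed the initial stock plus the deliveries of any class. Averaging over starting times gives

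$$(1-\delta)T\le2\bar s+T-c_0\sqrt{T\ln I}.$$

Take $\delta$ small and $T=c_0^2\ln I/(4\delta^2)$. Then $\bar s\ge c_0^2\ln I/(8\delta)$, as required.

(b) Label the classes by vectors in $\mathbb R^k$. Each $v\in\{\pm1\}^k$ arrives at rate $2^{-k}$, and each $\pm e_j$ arrives at rate 2. The recipes are the singletons, the pairs $\{e_j,-e_j\}$, and the sets $\{v,-v_1e_1,\dots,-v_ke_k\}$. Then $n\le2^{k+1}$, and $L_1\le Ck$ for constant $\sigma$. Define

$$\phi_v(x)=\|x\|_\infty\prod_{j=1}^k\frac{1+v_jx_j/\|x\|_\infty}2,\qquad\phi_v(0)=0 .$$

These functions are nonnegative and Lipschitz. They satisfy $\sum_v\phi_v(x)v=x$ and $\sum_v\phi_v(x)=\|x\|_\infty$.

The policy works in cycles of length $T=\tau^4$, where $\tau$ is a large integer. Let $x$ be the sum of the labels delivered so far in the cycle. Every $\tau$ time units, the policy uses the third kind of recipe to reduce each class $v$ to $\lfloor\phi_v(x)\rfloor$ parts, and then cancels opposite pairs. If this is impossible, it idles for the rest of the cycle. At the end of the cycle it scraps everything.

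In the following, $O(\cdot)$ may depend on $k$. Except with probability smaller than any power of $1/\tau$, all delivery counts between reviews lie within $\tau^{2/3}$ of their means. In that case $x$ moves by $O(\tau^{2/3})$ between reviews. Each recipe of the third kind is then needed $2^{-k}\tau+O(\tau^{2/3})$ times. This uses $\tau/2+O(\tau^{2/3})$ parts of each class $\pm e_j$, so every review is feasible. The labels in stock sum to $x$, so only $O(1)$ parts of the classes $\pm e_j$ survive a review.

By symmetry and (4), $\mathbb E\phi_v(x)=2^{-k}\mathbb E\|x\|_\infty\le C2^{-k}\sqrt{T\ln k}$ for large $T$. Hence every class has mean stock at most $\sigma=C2^{-k}\sqrt{T\ln k}$ and scrap rate at most $\sigma/T$.

Now let $(y,\Lambda\sigma)$ absorb $\Gamma=\operatorname{diag}(\lambda)$. Let $A$ be the $k\times n$ matrix of labels, so that $\|A\|^2=2^k+2$. The option rows of $Z$ vanish, and $AR_a=0$ for every recipe other than scrapping. Let $W_{\rm scr}$ be the scrap block of $W$. By (2) and Cauchy–Schwarz,

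$$5k=\operatorname{tr}(A\Gamma A^\top)\le2\|A\|^2\sqrt{\operatorname{tr}W_{\rm scr}\cdot\operatorname{tr}\Sigma}\le2\|A\|^2\,\frac{n\Lambda\sigma^2}T\le C\Lambda\ln k.\qquad\square$$

**Proof of Theorem 3.** Let $\zeta_k(m)=M^{-1/2}e^{2\pi\mathrm ikm/M}$. We write vectors on classes as pairs, with one component for each type.

*Lower bound.* Take an admissible policy with total mean stock $S'<\infty$. Rotating it by a uniformly random grade makes its rates and mean stocks rotation invariant. Each setting then has weight $1/M$, each scrap recipe has rate at most $w$, and each concession has rate at most $\nu$.

Type-2 classes have $\lambda_m=1$ and $\gamma_m\ge1/M$. By balance, type-1 classes have $\lambda_m\ge3/4$, and so $\gamma_m\ge9/32$. Theorem 1(i), with the constant vector $\sigma=1+S'/M$, provides a certificate with $\operatorname{tr}\Sigma\le CM\sigma^2\ln^2M$.

For $k\ne0$, let $z_k=(\zeta_k,-\zeta_k)$. The vector $R^\top z_k$ vanishes on the regular recipes and on the options of supplier 1. On each of the four remaining blocks $\beta$ of activities, it is a multiple of $\zeta_k$. The multiplier has modulus $M|\hat f(k)|$ for the settings, $2\sin(\pi k/M)$ for the concessions, and 1 for each scrap block. In every case, the modulus times the common rate $y_\beta$ is at most $2d_k$.

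Let $W_\beta$ be the corresponding diagonal block of $W$. Write $\zeta_k^*W_\beta\zeta_k=y_\beta^2a_{\beta k}^2$ with $a_{\beta k}\ge0$, taking $a_{\beta k}=0$ if $y_\beta=0$. Then $\sum_ka_{\beta k}^2\le M$. Testing (2) against $z_k$ gives

$$\frac9{32}\le2\big|z_k^*RZz_k\big|\le4d_k\sqrt{z_k^*\Sigma z_k}\,\sum_\beta a_{\beta k}.$$

In particular, $d_k>0$. Divide by $d_k$, sum over $k$, and use Cauchy–Schwarz together with $\sum_kz_k^*\Sigma z_k\le2\operatorname{tr}\Sigma$. This yields $\Psi\le CM\sigma\ln M=C(M+S')\ln M$.

*Upper bound.* Assume that $\Psi<\infty$. Let $y$ give weight $1/2$ to "on" and to "off," and weight $1/M$ to each setting. Give rate $w$ to each scrap recipe, $\nu$ to each concession, and $1-w-\nu\ge1/2$ to each regular recipe. This is a plan with $\lambda=1$.

Put $d_0=1$ and $x_k=(0,\zeta_k)$. For every $k$ there is a vector $v_k$ in the complexification of $\mathcal U$ such that

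$$Rv_k=x_k,\qquad|v_{k,a}|\le\frac{3y_a}{d_k\sqrt M}.$$

For $k\ne0$, choose the remedy that contributes most to $d_k$. Accordingly, place a multiple of $\zeta_k$ on the settings, or on type-2 scrap, or with opposite signs on the concessions and the regular recipes. For $k=0$, lower each regular recipe by $M^{-1/2}$ and move the weight $M^{-1/2}/2$ from "on" to "off."

Let $\omega_k$ be the column vector obtained by stacking $d_k^{-1/2}x_k$ and $-d_k^{1/2}v_k$. Use the real part of $\sum_k\omega_k\omega_k^*$ as the block matrix in (2). It has $RZ=-E_2$, where $E_2$ is the projection on the type-2 classes. It also has $\Sigma_{mm}\le(1+\Psi)/M$ and $W_{aa}\le9y_a^2(1+\Psi)/M$. By Lemma 2(a), $y$ with the constant stock $3(1+\Psi)/M$ absorbs $2E_2$.

Similarly, stacking $R_a$ and $-e_a$ for the regular recipes shows that $(2y,1)$ absorbs $2\sum_{a\text{ regular}}R_aR_a^\top$. Finally,

$$\mathrm{Id}\preceq2\sum_{a\text{ regular}}R_aR_a^\top+3E_2\qquad\text{and}\qquad\Psi\ge M/3 .$$

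By Lemma 2, $y$ with the constant stock $C\Psi/M$ therefore absorbs $\mathrm{Id}$. Theorem 1(ii) gives $S\le C\Psi\ln M$. □
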